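\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pf}[1]{\vspace{.3cm}\noindent{\sc #1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\ISE}{ISE}
\DeclareMathOperator{\MISE}{MISE}

\begin{document}
\title{Optimal nonlinear estimation of $s$-th order spectra\\
under moment and mixing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the $s$-th order cumulants of a stationary time series are summable
against $\|\bt\|^k$, flat-top lag-windows estimate the $s$-th order spectrum
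with mean square error $O(N^{-2k/(2k+s-1)})$. A window with data-dependent
sides is shown to improve this rate by a power of $N$, in integrated error and
at almost every frequency. It suffices that the standardized sample cumulants
have $q>2$ bounded moments, or that they have two and the series is
$\beta$-mixing at some polynomial rate. The minimax exponent is determined as a
function of $q$ and the mixing rate, and one estimator attains it without
knowing either. If only summability of cumulants up to order $Q\ge 2s$ is
assumed, the lag-window exponent can be improved if and only if $Q\ge4s$.
\end{abstract}

\section{Introduction}

The classical estimators of higher-order spectra multiply the sample cumulants
by a fixed lag-window \cite{BR67,LR90}. Berg and Politis \cite{BP} showed that
flat-top windows take advantage of any amount of smoothness. By part (i) of
their main theorem, if $\sum\|\bt\|^k|C(\bt)|<\infty$ for some $k\ge1$ and the
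variance of the estimator has its usual order, then the $s$-th order spectrum
is estimated with mean square error (MSE)
\begin{equation}\label{eq:old}
O\big(N^{-2k/(2k+d)}\big),\qquad d=s-1.
\end{equation}
The exponent tends to zero as $s$ grows. A window of bandwidth $M$ pays for
about $M^d$ lags, although summability allows only a few of the distant
cumulants to be large.

Later work on higher orders has extended the scope of fixed weighting schemes.
Zhang and Wu \cite{ZW} treat nonlinear processes through functional dependence
measures, and Ghosh, McElroy and Lahiri \cite{GML} treat polyspectral means.
Tang, Zhang, Han and Wu \cite{TZHW} give a minimax theory for tapered cumulant
tensors of independent vectors under entrywise decay, with an application to
the bispectrum. For $s=2$, nonlinear estimators were studied by Neumann
\cite{Neu}, who thresholds wavelet coefficients, and by Paparoditis and Politis
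\cite{PP}, who threshold the sample autocovariances. The latter proposal is the
closest to ours. We know of no published rate for higher-order spectra that
improves the exponent in (\ref{eq:old}) under the same smoothness condition.

There is a natural benchmark. If the cumulants were observed in Gaussian white
noise of variance $1/N$, the theory of Donoho and Johnstone \cite{DJ} would give
the integrated risk $N^{-\gamma_0}$, where
\[
\gamma_0=\frac{2k+d}{2k+2d}>\frac12 .
\]
See \cite{AH} for thresholding in independent non-Gaussian noise, and \cite{MY}
for regression over the corresponding spectral Barron classes. For a time
series the benchmark is not always attainable, because the series may go through
long episodes in which it imitates a cumulant that it does not have. We show
that if the standardized sample cumulants have $q\ge2$ bounded moments and the
$\beta$-mixing coefficients are $O(t^{-a})$, $0\le a\le1/2$, then the minimax
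exponent is
\begin{equation}\label{eq:gamma}
\gamma(q,a)=\min\left\{\gamma_0,\ a+\frac{(q-2a)k}{qk+d}\right\}.
\end{equation}
The exponent in (\ref{eq:old}) is the corner value $\gamma(2,0)$, and
$\gamma(q,a)$ is strictly larger everywhere else. If cumulants of all orders are
summable, as in the conditions of \cite{BR67} cited by Berg and Politis for
their variance bound, the exponent is $\gamma_0$.

The estimator combines two known devices: soft thresholding \cite{DJ} and the
median of several estimates \cite{NY}. Most of the work lies in the lower
bounds. One of them uses stationary sequences whose low-order moments conceal a
long-range structure. Sequences of this general kind were built by Bradley and
Pruss \cite{BrP} as counterexamples to the central limit theorem. We also borrow
the idea of hiding a non-Gaussian direction by Gauss--Hermite moment matching
from \cite{DKS}.

Section 2 defines the estimator and states its rate and optimality. Section 3
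gives thresholds that need no knowledge of the smoothness. Section 4 asks how
many orders of cumulants must be summable when no mixing rate is assumed, and
specializes the answer to the bispectrum. All proofs are in the appendix.

\section{Asymptotic performance of a data-dependent flat-top window}

Let $\bm X_1,\dots,\bm X_N$ be observations of a strictly stationary,
vector-valued real time series with unknown mean. Fix $s\ge2$ and components
$h_1,\dots,h_s$, and put $d=s-1$. For $\bt\in\bZ^d$, with $\tau_s=0$, let
\[
C(\bt)=\cum\big(X^{(h_1)}_{\tau_1},\dots,X^{(h_s)}_{\tau_s}\big),\qquad
f(\bw)=\frac1{(2\pi)^d}\sum_{\bt\in\bZ^d}C(\bt)e^{-i\bt\cdot\bw}.
\]
We write $\|\bt\|$ for the sup norm of a lag, $|c|_p$ for the $\ell^p$ norm of
an array, and $\|Y\|_p$ for the $L^p$ norm of a random variable. For an
estimator $\hat f$, let $\ISE(\hat f)=\int_{[-\pi,\pi]^d}|\hat f-f|^2$ and
$\MISE(\hat f)=\E\ISE(\hat f)$. The sample cumulant is
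\[
\widehat C_N(\bt)=\sum_{\{\nu_1,\dots,\nu_p\}}(-1)^{p-1}(p-1)!\,
\hat\mu_{\nu_1}\cdots\hat\mu_{\nu_p}.
\]
The sum runs over partitions of $\{1,\dots,s\}$, and $\hat\mu_\nu$ is the
average of $\prod_{i\in\nu}X^{(h_i)}_{t+\tau_i}$ over all $t$ for which this
product is observed. Finally, $\beta(t)\le1$ is the total variation distance
between the joint law of $(\bm X_u)_{u\le0}$ and $(\bm X_u)_{u\ge t}$ and the
product of their laws.

For real numbers $k\ge1$, $q\ge2$, $a\ge0$, $L>0$ and $K\ge1$, let $\cA(q,a)$ be
the class of series satisfying
\begin{align}
&\sum_{\bt}\|\bt\|^k|C(\bt)|\le L,\label{eq:S}\\
&\|\widehat C_N(\bt)-C(\bt)\|_q\le KN^{-1/2}
 \quad\text{for all $N$ and all }\|\bt\|\le N/4,\label{eq:A}\\
&\beta(t)\le Kt^{-a}\quad\text{for all }t\ge1.\label{eq:M}
\end{align}
Condition (\ref{eq:S}) is the smoothness condition of \cite{BP}. Condition
(\ref{eq:A}) takes the place of their variance assumption. For $q=2$ it gives,
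by Parseval's identity, the usual integrated variance $O(M^d/N)$ for a
lag-window estimator of bandwidth $M$. For even $q$ it holds whenever the
cumulants of orders up to $qs$ are summable (Lemma \ref{lem:mom}). Condition
(\ref{eq:M}) is void when $a=0$.

Fix an odd integer $B>s+1$, and let $N_0$ be the largest power of two not
exceeding $N/(2B)$. Cut the first $(2B-1)N_0$ observations into consecutive
pieces of length $N_0$. Let $\overline C(\bt)$ be the median of the sample
cumulants of the $B$ odd-numbered pieces. Divide the lags into shells
\[
\Gamma_j=\{\bt:2^j\le\|\bt\|<2^{j+1}\},\qquad
0\le j<J=\lfloor\tfrac12\log_2N_0\rfloor .
\]
Given thresholds $t_j\ge0$, set $\hat\lambda(\bm0)=1$ and
$\hat\lambda(\bt)=(1-t_j/|\overline C(\bt)|)^+$ on $\Gamma_j$, with $0/0=0$.
The estimator is
\begin{equation}\label{eq:est}
\tilde f(\bw)=\frac1{(2\pi)^d}\sum_{\|\bt\|<2^J}
\hat\lambda(\bt)\overline C(\bt)e^{-i\bt\cdot\bw}.
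\end{equation}
In this section the thresholds are chosen as follows. Let
$M=N_0^{1/(2k+2d)}$. If $2^j<M$ then $t_j=0$, so that the window has a flat
top. Otherwise $t_j$ is the smallest value for which
\[
\sum_{\bt\in\Gamma_j}|\hat\lambda(\bt)\overline C(\bt)|\le L2^{-jk}.
\]
Thus $\tilde f$ depends on $k$ and $L$, but not on $q$, $a$ or $K$.

\begin{theorem}\label{thm:upper}
Let $\gamma=\gamma(q,a)$ be given by (\ref{eq:gamma}).
\begin{itemize}
\item[(i)] Uniformly over $\cA(q,a)$,
\[
\MISE(\tilde f)=O(N^{-\gamma}).
\]
\item[(ii)] For each series in $\cA(q,a)$ and almost every $\bw$,
\[
\MSE(\tilde f(\bw))=o\big(N^{-\gamma}\log^2N\big).
\]
\item[(iii)] If a series in $\cA(2,0)$ has $\beta(t)\to0$, however slowly, then
$\ISE(\tilde f)=O_p(N^{-\gamma_0})$.
\end{itemize}
In the single case $a=0$, $q=2+d/k$, the bounds in (i) and (ii) carry an extra
factor $\log N$.
\end{theorem}

\begin{remark}
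The second term in (\ref{eq:gamma}) is strictly increasing in $q$ and in $a$.
It is at least $\gamma_0$ if $q\ge2+d/k$, and also if $a\ge d/(2k+2d)$. In
particular, $q=2$ and $\beta(t)=O(t^{-1/2})$ give $\MISE(\tilde f)=o(N^{-1/2})$
for every order $s$.
\end{remark}

The next theorem shows that this exponent is the best possible and that fixed
windows cannot improve on (\ref{eq:old}).

\begin{theorem}\label{thm:lower}
Let $0\le a\le1/2$, and let $K$ exceed a constant depending only on $s$ and
$q$. There is $c>0$ such that the following hold for all large $N$.
\begin{itemize}
\item[(i)] Every estimator $\hat f$ satisfies
$\sup_{\cA(q,a)}\MISE(\hat f)\ge cN^{-\gamma(q,a)}$.
\item[(ii)] Every estimator
$\hat f(\bw)=(2\pi)^{-d}\sum w(\bt)\widehat C_N(\bt)e^{-i\bt\cdot\bw}$ with
nonrandom weights $w$, which may depend on $N$, satisfies
$\sup_{\cA(q,a)}\MISE(\hat f)\ge cN^{-2k/(2k+d)}$.
\end{itemize}
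\end{theorem}

\begin{remark}\label{rmk:point}
Theorem \ref{thm:upper} makes no claim at a frequency prescribed in advance,
and no improvement of (\ref{eq:old}) can be uniform in both the frequency and
the series. Indeed, under the conditions of Theorem \ref{thm:lower}, the usual
two-point argument shows that the worst-case MSE of any estimator at
$\bw=\bm0$ is at least $cN^{-2k/(2k+d)}$; see the appendix.
\end{remark}

\section{A Threshold Selection Procedure}

The constants $k$ and $L$ are rarely known. The following rule uses neither.
It discards from each shell as much as can be attributed to noise.

\begin{quote}
\textsc{Threshold Selection Algorithm}\\
For each $0\le j<J$, let $t_j$ be the largest
$t\le\max_{\Gamma_j}|\overline C|$ such that
\begin{equation}\label{eq:alg}
\sum_{\bt\in\Gamma_j}\min\{|\overline C(\bt)|,t\}^B
\le 2^{jd}N^{-B/2}\log^2N .
\end{equation}
Let $\check f$ be the estimator (\ref{eq:est}) with these thresholds.
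\end{quote}

\begin{theorem}\label{thm:auto}
Assume (\ref{eq:A}) with $q=2$, and assume $\beta(t)\to0$.
\begin{itemize}
\item[(i)] If $\sum\|\bt\|^k|C(\bt)|<\infty$ for some $k\ge1$, then
$\ISE(\check f)=O_p\big(N^{-\gamma_0}(\log N)^{4/B}\big)$.
\item[(ii)] If $C(\bt)$ decays geometrically, then
$\ISE(\check f)=O_p\big(N^{-1}(\log N)^{d+4/B}\big)$.
\item[(iii)] If $C$ has finite support, then
$\ISE(\check f)=O_p\big(N^{-1}(\log N)^{4/B}\big)$.
\end{itemize}
\end{theorem}

\begin{remark}
The power $4/B$ can be made as small as desired. The three cases are those of
\cite[Theorem 1]{BP}. In the geometric case the preprint states the MSE as
$O(\log N/N)$, but the variance term in its proof is $O((\log N)^d/N)$, and (ii)
should be compared with the latter.
\end{remark}

\section{Summable Cumulants and the Bispectrum}

Condition (\ref{eq:A}) concerns the behavior of a statistic. One might suspect
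that the slow rates of Theorem \ref{thm:lower} disappear under the more
restrictive, classical condition
\begin{equation}\label{eq:C}
\sup_{t_1}\sum_{t_2,\dots,t_m}
\big|\cum\big(X^{(i_1)}_{t_1},\dots,X^{(i_m)}_{t_m}\big)\big|\le K
\quad\text{for $1\le m\le Q$ and all $i_1,\dots,i_m$}.
\end{equation}
They do not, even for series with values $\pm1$. Let $\cC(Q)$ be the class of
strictly stationary series with $Q$ moments that satisfy (\ref{eq:S}) and
(\ref{eq:C}), and let
$\mathcal R_N=\inf_{\hat f}\sup_{\cC(Q)}\MISE(\hat f)$.

\begin{theorem}\label{thm:cum}
Let $Q\ge2s$ and $q=2\lfloor Q/(2s)\rfloor$, and let $K$ exceed a constant
depending only on $s$ and $Q$. Then
\begin{equation}\label{eq:sandwich}
N^{-\gamma^+-o(1)}\le\mathcal R_N\le N^{-\gamma(q,0)+o(1)},
\end{equation}
where $\gamma^+=\gamma_0$ if $q\ge2+d/k$, and otherwise $\gamma^+=g(r_*)$ with
\[
g(r)=\frac12+kr-\frac{(k+d)r-1/2}{q-1},\qquad
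r_*=\min\Big\{\frac{q}{2qk+2d},\ \frac1s\Big\}.
\]
In particular:
\begin{itemize}
\item[(i)] $\mathcal R_N=O(N^{-2k/(2k+d)-\epsilon})$ for some $\epsilon>0$ if
and only if $Q\ge4s$.
\item[(ii)] $\mathcal R_N=N^{-\gamma_0+o(1)}$ if and only if $q\ge2+d/k$.
\item[(iii)] If $s\le4k-1$, then $\mathcal R_N=N^{-\gamma(q,0)+o(1)}$ for every
$Q\ge2s$.
\end{itemize}
\end{theorem}

\begin{remark}
The exponent rises in steps. For $s=7$ and $k=2$ it equals $2/5$ for
$14\le Q\le27$, $4/7$ for $28\le Q\le41$, and $5/8$ for $Q\ge42$. The two
exponents in (\ref{eq:sandwich}) can differ only if $s>4k-1$ and
$4\le q<2+d/k$. We have not determined the exact exponent for $\cC(Q)$ in that
range.
\end{remark}

For the bispectrum, $s=3$, part (iii) applies for every $k\ge1$. The optimal
MISE exponents are as follows; the full gain equals that of one additional
derivative in (\ref{eq:old}).

\begin{center}
\begin{tabular}{|l|c|}\hline
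Estimators and class & Exponent\\ \hline
Fixed lag-windows, $\cA(q,a)$ with $a\le1/2$ & $k/(k+1)$\\
All estimators, $\cC(Q)$ with $6\le Q\le11$ & $k/(k+1)$\\
All estimators, $\cC(Q)$ with $Q\ge12$ & $(k+1)/(k+2)$\\
All estimators, $\cA(2,a)$ with $a\le1/(k+2)$ & $(k+a)/(k+1)$\\
All estimators, $\cA(2,a)$ with $1/(k+2)\le a\le1/2$ & $(k+1)/(k+2)$\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}

The rate of Berg and Politis is optimal among fixed lag-windows. In integrated
error it is also optimal among all estimators if nothing beyond a second moment
bound on the sample cumulants is known. Any higher moment bound, or any
polynomial mixing rate, permits a polynomially faster rate. A flat-top window
with data-dependent sides attains the best exponent, and under mild conditions
this exponent exceeds $1/2$ for spectra of every order.

\appendix
\section{Technical proofs}

Throughout, $N$ is large. The notation $x\lesssim y$ means that $x$ is at most
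$y$ times a constant depending only on the fixed parameters. We use the
following standard results.

\begin{itemize}
\item \emph{Product theorem} \cite[Theorem 2.3.2]{Bri}. For a table of random
variables, the joint cumulant of the row products equals the sum, over the
partitions of the table whose cells connect all rows, of the product of the
cumulants of the cells.
\item \emph{Berbee's coupling} \cite{Ber}. If $V_1,\dots,V_B$ are stretches of
the series separated by gaps of length $t$, then on an enlarged probability
space there are independent $V_i^*$, distributed as $V_i$, with
$P(V_i\ne V_i^*)\le\beta(t)$.
\item \emph{Assouad's lemma} \cite[Theorem 2.12]{Tsy}. Suppose laws indexed by
$\theta\in\{\pm\rho\}^n$ have Kullback--Leibler divergence at most $1$ whenever
the indices differ in one coordinate. Then every estimator has
$\max_\theta\E|\hat\theta-\theta|_2^2\gtrsim n\rho^2$.
\item \emph{Bonami's inequality} \cite[Theorem 9.21]{OD}. A polynomial $Y$ of
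degree at most $s$ in independent fair signs satisfies
$\|Y\|_p\le(p-1)^{s/2}\|Y\|_2$ for $p\ge2$.
\item \emph{Matrix Chernoff bound} \cite[Theorem 1.1]{Tro}. Let $Y_b$ be
independent positive semidefinite $n\times n$ matrices of operator norm at most
$H$, with $\|\sum\E Y_b\|_{\rm op}\le\mu$. Then
$P(\|\sum Y_b\|_{\rm op}\ge x)\le n(e\mu/x)^{x/H}$ for $x\ge e\mu$.
\end{itemize}

\begin{lemma}\label{lem:mom}
Let a series, not necessarily stationary, satisfy (\ref{eq:C}). For
$i=1,\dots,m$, let $S_i$ be the sum, over at most $N$ values of $t$, of a
product of $s_i$ components of the series at fixed lags from $t$, where
$\sum s_i\le Q$. Then, uniformly in the lags and in $N\ge1$,
\begin{equation}\label{eq:prod}
\Big|\E\prod_{i=1}^m(S_i-\E S_i)\Big|\lesssim N^{m/2}.
\end{equation}
If the series is stationary, (\ref{eq:A}) holds, with another constant, for
every even $q\le Q/s$.
\end{lemma}

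\pf{Proof of Lemma \ref{lem:mom}.}
We first show that the joint cumulant of any subfamily of the $S_i$ is $O(N)$.
Apply the product theorem, with one row and one time index for each sum. Fix a
connecting partition and the time index of the first row. Order the cells so
that each meets the first row or a row met by an earlier cell. Now remove the
cells in reverse order, each time summing over the time indices of the rows,
other than the first, that this cell was the earliest to meet. One argument of
the cell's cumulant stays fixed in this sum, so (\ref{eq:C}) bounds the sum by
$K$. The time index of the first row then contributes a factor $N$.

The left side of (\ref{eq:prod}) expands into products of at most $m/2$ such
cumulants, which proves (\ref{eq:prod}). For the last claim, note that
$\widehat C_N(\bt)-C(\bt)$ is a linear combination, with bounded coefficients,
of nonempty products of factors $\hat\mu_\nu-\E\hat\mu_\nu$ over disjoint sets
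$\nu$. Each $\hat\mu_\nu$ averages at least $N/2$ terms. Apply (\ref{eq:prod})
to the $q$-th power of each product.

\pf{Proof of Theorem \ref{thm:upper}.}
Put $\xi=\overline C-C$ and $u=\hat\lambda\overline C-C$, and let a subscript
$j$ denote restriction to $\Gamma_j$. The absolute value of a median is at most
the largest absolute value, so $\E|\xi(\bt)|^q\lesssim N^{-q/2}$. By Parseval's
identity, the flat top contributes $O(M^d/N)=O(N^{-\gamma_0})$ to the MISE. The
lags $\|\bt\|\ge2^J$ contribute at most $(L2^{-Jk})^2=O(1/N)$. It remains to
bound the sum of $\E|u_j|_2^2$ over the shells with $2^j\ge M$.

On such a shell, $\hat\lambda\overline C$ is the Euclidean projection of
$\overline C_j$ onto the $\ell^1$ ball of radius $A_j=L2^{-jk}$. This ball
contains $C_j$. Hence $|u_j|_1\le2A_j$ and
$|u_j|_2^2\le\langle\xi_j,u_j\rangle$. For $p\ge2$, H\"older's inequality gives
\[
|u_j|_2^2\le|\xi_j|_p\,|u_j|_{p/(p-1)}
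\le|\xi_j|_p\,|u_j|_1^{1-2/p}\,|u_j|_2^{2/p}.
\]
Therefore, for all $p\ge2$ simultaneously,
\begin{equation}\label{eq:det}
|u_j|_2^2\le\min\Big\{4A_j^2,\
\big(|\xi_j|_p^p\,(2A_j)^{p-2}\big)^{1/(p-1)}\Big\}.
\end{equation}

Let $\cG$ be the event that all $B$ pieces agree with their independent copies
in Berbee's coupling. Then $P(\cG^c)\le B\beta(N_0)\lesssim N^{-a}$. A median
deviates by more than a given amount only if $(B+1)/2$ of the estimates do. By
Chebyshev's inequality and independence,
\[
P\big(\cG,\ |\xi(\bt)|>xKN_0^{-1/2}\big)\le2^Bx^{-(B+1)},
\]
and integration yields
\begin{equation}\label{eq:good}
\E\big[|\xi_j|_B^B1_{\cG}\big]\lesssim2^{jd}N^{-B/2}.
\end{equation}
Use (\ref{eq:det}) with $p=B$, and Jensen's inequality. Since $(B-2)k>d$ and
$N^{1/2}\asymp M^{k+d}$,
\begin{equation}\label{eq:goodsum}
\sum_{2^j\ge M}\E\big[|u_j|_2^2 1_{\cG}\big]
\lesssim\sum_{2^j\ge M}\big(N^{-B/2}2^{j(d-(B-2)k)}\big)^{1/(B-1)}
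\lesssim M^{-2k-d}\asymp N^{-\gamma_0}.
\end{equation}

\pf{Proof of ({\rm i}).}
On $\cG^c$ use (\ref{eq:det}) with $p=q$. H\"older's inequality gives
\begin{equation}\label{eq:bad}
\E\big[|u_j|_2^2 1_{\cG^c}\big]\lesssim\min\Big\{N^{-a}2^{-2jk},\
\big(N^{-q/2-a(q-2)}2^{j(d-(q-2)k)}\big)^{1/(q-1)}\Big\}.
\end{equation}
If $q<2+d/k$, the first term decreases and the second increases geometrically
in $j$. They are equal when $2^{j(qk+d)}=N^{q/2-a}$. The sum over $j$ is thus at
most a constant times their common value, $N^{-a-(q-2a)k/(qk+d)}$.

If $q\ge2+d/k$, then $\gamma=\gamma_0$. The second term in (\ref{eq:bad}) is
nonincreasing in $j$, and at $2^j=M$ it has order
$N^{-\gamma_0-a(q-2)/(q-1)}$. The sum is geometric if $q>2+d/k$, and it always
has $O(\log N)$ terms. It is therefore $O(N^{-\gamma_0})$, except that a factor
$\log N$ appears when $q=2+d/k$ and $a=0$.

\pf{Proof of ({\rm ii}).}
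The estimator depends on $N$ only through $N_0=2^i$; call it $\tilde f_i$. By
(i), the function $\sum_ii^{-2}2^{i\gamma}\MSE(\tilde f_i(\bw))$ is integrable
in $\bw$. Its terms therefore tend to zero for almost every $\bw$. In the
exceptional case replace $i^{-2}$ by $i^{-3}$.

\pf{Proof of ({\rm iii}).}
The bound (\ref{eq:goodsum}) uses no mixing rate, and $P(\cG^c)\to0$.

\pf{Proof of Theorem \ref{thm:auto}.}
Keep the notation above, and let $D_j$ be the right side of (\ref{eq:alg}).
Among arrays $y$ on $\Gamma_j$ with $0\le y\le|\overline C_j|$ and
$|y|_B^B\le D_j$, the sum of the entries is maximized by
$y=\min\{|\overline C_j|,t_j\}$, by convexity of $y\mapsto y^B$. Hence
$(\hat\lambda\overline C)_j$ minimizes $|c|_1$ subject to
$|c-\overline C_j|_B^B\le D_j$.

By (\ref{eq:good}) and Markov's inequality, $C_j$ satisfies this constraint for
all $j<J$, except on an event of probability
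$O(\beta(N_0)+J/\log^2N)=o(1)$. Off that event, $|u_j|_1\le2|C_j|_1$ and
$|u_j|_B^B\le2^BD_j$. H\"older's inequality then gives
\[
|u_j|_2^2\lesssim\frac{2^{jd}}N(\log N)^{4/B},\qquad
|u_j|_2^2\lesssim\big(D_j|C_j|_1^{B-2}\big)^{1/(B-1)},\qquad
|u_j|_2^2\le4|C_j|_1^2 .
\]
For (i), use the first bound when $2^j<M$. Use the second otherwise, summing as
in (\ref{eq:goodsum}) and noting that $2/(B-1)\le4/B$. For (ii), use the first
bound when $2^j$ is below a large multiple of $\log N$, and the third otherwise.
For (iii), use the first bound on the finitely many shells where $C_j\ne0$, and
the third elsewhere. In each case the origin and the lags $\|\bt\|\ge2^J$
contribute $O_p(1/N)$.

\vspace{.5cm}
All the lower bounds start from the following scalar series. In the vector case,
take every component equal to it. For an integer $R\ge1$, put $\ell=2sR$,
$n=R^d$ and
\[
G=\{\bt\in\bZ^d:2iR\le\tau_i<2iR+R,\ i=1,\dots,d\}.
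\]
For $x=(x_0,\dots,x_{\ell-1})\in\{\pm1\}^\ell$, define $\psi(x)\in\bR^G$ by
\[
\psi_{\bt}(x)=\sum_{u=0}^{R-1}x_u\,x_{u+\tau_1}\cdots x_{u+\tau_d}.
\]
Split the $\ell$ coordinates into $s$ consecutive \emph{groups} of length $2R$.
Each monomial above has exactly one variable in each group. The monomials are
distinct, so $\E\psi\psi^{\top}$ is $R$ times the identity for uniform $x$. If
$\theta\in\bR^G$ and $R|\theta|_1\le1/2$, then
$p_\theta=1+\langle\theta,\psi\rangle\ge1/2$ is a probability density with
respect to the uniform law.

Let $U_t$, $t\in\bZ$, be independent Bernoulli$(1/\ell)$ variables, and put
$I_u=U_u\prod_{i=1}^{\ell-1}(1-U_{u+i})$. The intervals $[u,u+\ell-1]$ with
$I_u=1$ are disjoint, and we call them \emph{blocks}. Given $U$, fill the blocks
independently with density $p_\theta$, and put independent fair signs at all
other sites. This defines a stationary series $X^\theta$, with cumulant function
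$C_\theta$ and spectrum $f_\theta$. Put $\kappa=R\E I_0$, so that
$1/(2es)\le\kappa\le1$.

\begin{lemma}\label{lem:base}
The series $X^\theta$ has the following properties.
\begin{itemize}
\item[(a)] For $\bt\in G$, $C_\theta-C_0$ equals $\kappa\theta(\bt)$ at each of
the $s!$ lags obtained by reordering the times $\tau_1,\dots,\tau_d,0$ and
translating the last to zero. It vanishes at all other lags, and $C_0$ is
supported at the origin.
\item[(b)] For every $Q$, (\ref{eq:C}) holds with a constant depending only on
$s$ and $Q$. This remains true if the block starting at $u$ uses its own
nonrandom parameter $\theta_u$, with $R|\theta_u|_1\le1/2$.
\item[(c)] $\beta(t)=0$ for $t\ge2\ell$, and $\beta(1)\le8\sqrt R\,|\theta|_2$.
\item[(d)] If $\ell\le N$, the Kullback--Leibler divergence between $N$
consecutive observations of $X^\theta$ and of $X^{\theta'}$ is at most
$2N|\theta-\theta'|_2^2$.
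\end{itemize}
\end{lemma}

\pf{Proof of Lemma \ref{lem:base}.}
(a) Write $X_T=\prod_{t\in T}X_t$. For $0<|T|\le s$, $\E[X_T\mid U]$ vanishes
unless $X_T$ is one of the monomials of a block. If $T$ is a translate of
$\{0,\tau_1,\dots,\tau_d\}$ with $\bt\in G$, there are $R$ possible positions for
that block, and $\E X_T=\kappa\theta(\bt)$. All other moments of order at most
$s$ are those of independent signs.

(b) Put
$\Phi_u=\log\big(1+\langle\theta_u,\psi(\tanh z_u,\dots,\tanh z_{u+\ell-1})
\rangle\big)$. Given $U$, the cumulant generating function is
$\sum_t\log\cosh z_t+\sum_uI_u\Phi_u$. The unconditional one is therefore, as a
formal power series,
\[
\sum_t\log\cosh z_t+\sum_{m\ge1}\frac1{m!}\sum_{u_1,\dots,u_m}
\cum(I_{u_1},\dots,I_{u_m})\,\Phi_{u_1}\cdots\Phi_{u_m}.
\]
It suffices to bound the absolute sum of the coefficients of the monomials of
degree at most $Q$ that contain a given $z_t$. Each $\Phi_u$ has no constant
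term, so only $m\le Q$ matters. Its coefficients of degree at most $Q$ have
bounded absolute sum, since $R|\theta_u|_1\le1/2$. Only $\ell$ of the $\Phi_u$
involve $z_t$. Thus it is enough to show that
\[
\sum_{u_2,\dots,u_m}|\cum(I_0,I_{u_2},\dots,I_{u_m})|\lesssim1/\ell .
\]
The sequence $I$ is $\ell$-dependent, so a term vanishes unless all
$|u_i|\le m\ell$. If $0,u_2,\dots,u_m$ take $v$ distinct values, the term is
$O(\ell^{-v})$, because $0\le I_u\le U_u$. There are $O(\ell^{v-1})$ such terms.

(c) Each $X_t$ is a function of independent inputs attached to the sites at
distance less than $\ell$ from $t$. This gives the first claim. At most five
blocks start in $[-2\ell,2\ell]$. Refilling them with fair signs changes the law
by at most $\frac52\sqrt R|\theta|_2$ in total variation, and it makes
$(X_t)_{t\le0}$ and $(X_t)_{t\ge1}$ independent. By the triangle inequality,
$\beta(1)$ is at most three times this distance.

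(d) Reveal $U$ and the full contents of the at most $3N/\ell$ blocks that meet
the sample. Each block contributes at most
$\chi^2(p_\theta,p_{\theta'})\le2R|\theta-\theta'|_2^2$.

\vspace{.5cm}
Call $\theta$ \emph{admissible} if $|\theta|_1\le c_0R^{-k}$, where
$c_0=c_0(s,k,L)\le1/4$ is small. For admissible $\theta$, part (a) gives
$\sum\|\bt\|^k|C_\theta(\bt)|\le s!\,\ell^k|\theta|_1\le L/2$. Part (c) gives
$\beta(t)\le t^{-1/2}$, since $k\ge1$. Part (b) and Lemma \ref{lem:mom} give
(\ref{eq:C}) and (\ref{eq:A}). Hence, for $K$ large enough, $X^\theta$ belongs
to $\cC(Q)$ and to $\cA(q,a)$ for all $a\le1/2$. Any estimator $\hat f$ yields
$\hat\theta(\bt)=\kappa^{-1}\operatorname{Re}\int\hat f(\bw)e^{i\bt\cdot\bw}d\bw$,
$\bt\in G$, and by Bessel's inequality
\begin{equation}\label{eq:bessel}
|\hat\theta-\theta|_2^2\lesssim\int|\hat f-f_\theta|^2 .
\end{equation}

\pf{Proof of Theorem \ref{thm:lower}\,({\rm i}).}
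We prove one lower bound for each term in (\ref{eq:gamma}). First take
$R=\lfloor N^{1/(2k+2d)}\rfloor$ and $\theta\in\{\pm c_0N^{-1/2}\}^G$. These
parameters are admissible. Lemma \ref{lem:base}(d), Assouad's lemma and
(\ref{eq:bessel}) give
\begin{equation}\label{eq:dense}
\max_\theta\MISE(\hat f)\gtrsim R^d/N\asymp N^{-\gamma_0}.
\end{equation}

For the second bound, put
\[
\alpha=N^{-a}/4,\qquad R=\big\lceil(\alpha N^{q/2})^{1/(qk+d)}\big\rceil,
\qquad\rho=c_0R^{-k}.
\]
Then $\ell=O(\sqrt N)$. Let $\Theta$ consist of the $2n$ admissible vectors with
a single nonzero entry, equal to $\pm\rho$. Let $\mu$ be the law that gives mass
$1-\alpha$ to $0$ and spreads mass $\alpha$ uniformly over $\Theta$. Let
$(\Lambda_u)$ be the stationary Markov chain, independent of $U$, that at each
step is redrawn from $\mu$ with probability $1/N$ and otherwise stays put.
Define a stationary series $X^*$ by filling the block starting at $u$ with
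density $p_{\Lambda_u}$. We check that $X^*\in\cA(q,a)$.

\emph{Smoothness.} Since $\mu$ is symmetric, $\E X^*_T=0$ for $0<|T|\le s$.
Hence $X^*$ has spectrum $f_0$ and satisfies (\ref{eq:S}).

\emph{Mixing.} The chain has mixing coefficients
\[
(1-1/N)^t\sum_\theta\mu\{\theta\}(1-\mu\{\theta\})\le2\alpha e^{-t/N}.
\]
The variable $X^*_t$ depends only on the chain and on independent inputs within
distance $\ell$ of $t$. So $\beta(t)\le2\alpha e^{-t/(2N)}$ for $t>4\ell$. Next,
the event that $\Lambda_u=0$ for all $|u|\le2\ell$ fails with probability at most
$\alpha(1+4\ell/N)\le2\alpha$. Given this event, $(X^*_t)_{t\le0}$ and
$(X^*_t)_{t\ge1}$ are independent, so $\beta(1)\le6\alpha$. Altogether,
$\beta(t)\lesssim N^{-a}e^{-t/(2N)}\lesssim t^{-a}$, with absolute constants.

\emph{Moments.} We must verify (\ref{eq:A}) for every sample size $N'$. For a
series of signs, the sample cumulant is a Lipschitz function of the sample
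moments. It therefore suffices to show $\|S\|_q\lesssim\sqrt{N'}$, where $S$ is
a sum of $X^*_{T+t}$ over at most $N'$ values of $t$ and $0<|T|\le s$. Lemma
\ref{lem:base}(b) and Lemma \ref{lem:mom}, applied given $\Lambda$ with an even
$m\ge q$, show that $\|S-\E[S\mid\Lambda]\|_q\lesssim\sqrt{N'}$. As in Lemma
\ref{lem:base}(a), $\E[S\mid\Lambda]$ is zero or has the form
$\sum_uc_u\Lambda_u(\bt)$ for one $\bt\in G$, with $0\le c_u\le1$ and
$\sum c_u\le N'$. Our choice of $R$ gives
\[
\|\Lambda_0(\bt)\|_q=\rho(\alpha/n)^{1/q}\le N^{-1/2}.
\]
Given the redrawing times, the values of $\Lambda(\bt)$ on the intervals between
them are independent and symmetric. Let $w_i$ be the sum of $c_u$ over the
$i$-th interval, and let $H_u$ be the length of the interval containing $u$. Then
$\sum w_i^2\le\sum c_uH_u$ and $\|H_u\|_{q/2}\lesssim N$. Bonami's inequality in
degree one and Minkowski's inequality now give
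\[
\Big\|\sum_uc_u\Lambda_u(\bt)\Big\|_q^2
\lesssim\|\Lambda_0(\bt)\|_q^2\,\Big\|\sum_iw_i^2\Big\|_{q/2}\lesssim N'.
\]
The constants depend only on $s$ and $q$. Thus $X^*\in\cA(q,a)$.

For each $\theta\in\Theta$, the chain equals $\theta$ throughout $[1-\ell,N]$
with probability at least $(1-1/N)^{2N}\alpha/(2n)$. Given this event, the sample
has the law of a sample from $X^\theta$. Hence
\[
\E_*\int|\hat f-f_0|^2\gtrsim\frac\alpha{2n}\sum_{\theta\in\Theta}
\E_\theta\int|\hat f-f_0|^2 .
\]
On the other hand,
$\int|\hat f-f_0|^2+\int|\hat f-f_\theta|^2\ge\frac12\int|f_\theta-f_0|^2
\gtrsim\rho^2$. So the MISE under $X^*$ or under some $X^\theta$ is at least a
constant times $\alpha\rho^2\asymp N^{-a-(q-2a)k/(qk+d)}$.

\pf{Proof of Theorem \ref{thm:lower}\,({\rm ii}) and Remark \ref{rmk:point}.}
Take $R=\lceil N^{1/(2k+d)}\rceil$. Suppose first that $|w|\ge1/2$ on $G$, and
consider the independent signs $X^0$. For $\bt\in G$, the full sample moment in
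$\widehat C_N(\bt)$ has mean square at least $1/N$. Every other term is a product
of at least two centered sample moments, and has $L^2$ norm $O(1/N)$ by
(\ref{eq:prod}). The MISE is then $\gtrsim R^d/N$.

Otherwise $|w(\bt)|<1/2$ for some $\bt\in G$. Let $\theta$ have the single
nonzero entry $\theta(\bt)=c_0R^{-k}$. Then
\[
\|w(\bt)\widehat C_N(\bt)-C_\theta(\bt)\|_2
\ge\tfrac12\kappa c_0R^{-k}-\tfrac12KN^{-1/2}\gtrsim R^{-k}.
\]
In both cases the MISE is $\gtrsim N^{-2k/(2k+d)}$.

For Remark \ref{rmk:point}, compare $\theta=0$ with
$\theta\equiv c_0R^{-k-d}$. By Lemma \ref{lem:base}, the divergence is at most
$2c_0^2$, while $f_\theta(\bm0)-f_0(\bm0)\asymp R^{-k}$. Apply Assouad's lemma in
dimension one.

\pf{Proof of Theorem \ref{thm:cum}.}
The upper bound follows from Lemma \ref{lem:mom} and Theorem \ref{thm:upper}.
When $q\ge2+d/k$, the lower bound is (\ref{eq:dense}). So let $q<2+d/k$. Note
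that $r_*>1/(2k+2d)$. Fix $r$ strictly between these two numbers, fix
$\epsilon>0$, and put
\[
R=\lfloor N^r\rfloor,\qquad z=N^{((k+d)r-1/2)/(q-1)},\qquad
\delta=N^{-1/2-\epsilon},\qquad\rho=z\delta,\qquad m=nz^{-q}.
\]
By the choice of $r$, both $z$ and $m$ grow like positive powers of $N$, and
\begin{equation}\label{eq:par}
nR\le N,\qquad m\rho\asymp N^{-\epsilon}R^{-k},\qquad
m\rho^2\asymp N^{-g(r)-2\epsilon}.
\end{equation}
Call a quantity \emph{negligible} if it is $O(N^{-D})$ for every $D$. We shall
add to $\theta$ a random error that stays fixed over stretches longer than the
sample, while changing the moments of order at most $Q$ only negligibly.

\emph{Step 1: the law of the error.} Let $y_0,\dots,y_q$ and $w_0,\dots,w_q>0$
be the nodes and weights of the Gauss--Hermite quadrature for $\mathcal N(0,1)$.
They are symmetric, and $0$ is a node because $q$ is even. Let $l_i$ be the
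Lagrange polynomials of these nodes, which have degree $q$. Let $F$ put mass
$c_1z^{-q}$ at each of $\pm z$, and mass
\[
w_i-c_1z^{-q}\big(l_i(z)+l_i(-z)\big)
\]
at $y_i$. For small $c_1=c_1(q)>0$, the latter mass is at least $w_i/2$. By
Lagrange interpolation, $F$ is a probability law with the standard normal
moments up to order $q$. By symmetry the same holds at order $q+1$.

\emph{Step 2: the modified series.} Generate disjoint \emph{long intervals} of
length $3N$ by the rule used for blocks, with $3N$ in place of $\ell$ and
independently of $U$. For admissible $\theta$, define $Y^\theta$ in the same way
as $X^\theta$, except that the blocks $b$ starting in a common long interval are
filled jointly. This is done as follows, independently for different long
intervals.
\begin{enumerate}
\item Draw independent uniform $x_b\in\{\pm1\}^\ell$, and let $\Psi$ be the
matrix with rows $\psi(x_b)$. Independently, draw $\xi\in\bR^G$ such that the
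entries of $\xi/\delta$ are independent with law $F$.
\item Given the $x_b$, and independently of $\xi$, draw a centered Gaussian
vector $(Z_b)$ with covariance
$N^{-\epsilon}\mathrm{Id}-\delta^2\Psi\Psi^\top$. If this matrix is not positive
semidefinite, set $Z=0$.
\item Let $v_b$ be $\langle\theta+\xi,\psi(x_b)\rangle+Z_b$, truncated to
$[-1,1]$. Draw conditionally independent signs $\sigma_b$ with means $v_b$.
\item For each $b$, draw $s$ signs uniformly subject to their product being
$\sigma_b$. Multiply the $s$ groups of $x_b$ by these signs, and write the result
in block $b$.
\end{enumerate}
The series $Y^\theta$ is stationary and $8N$-dependent. If $v_b$ were replaced by
$\langle\theta,\psi(x_b)\rangle$, the procedure would produce exactly $X^\theta$.
To see this, note that the last operation multiplies $\psi$ by $\sigma_b$, so the
output $x$ would have density $1+\sigma_b^2\langle\theta,\psi(x)\rangle
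=p_\theta(x)$.

\emph{Step 3: the exceptional events are negligible.} Condition on the positions
of the blocks and long intervals. A long interval contains the starting points of
$O(N/R)$ blocks, so $\|\E\Psi^\top\Psi\|_{\rm op}\lesssim N$. By Bonami's and
Minkowski's inequalities, every fixed $L^p$ norm of $|\psi(x_b)|_2^2$ is
$O(nR)=O(N)$. Outside an event of negligible probability, therefore, all rows
satisfy $|\psi(x_b)|_2^2\le N^{1+\epsilon/2}$. Apply the matrix Chernoff bound
with the other rows set to zero. It shows that
$\|\Psi^\top\Psi\|_{\rm op}>N^{1+\epsilon}$ has negligible probability. Hence the
covariance matrix in item 2 is positive semidefinite outside an event of
negligible probability.

Put $W_b=\langle\xi,\psi(x_b)\rangle+Z_b$. The number of entries of $\xi$ equal
to $\pm\rho$ is binomial with mean $2c_1m\to\infty$, and the other entries are
$O(\delta)$. So every fixed $L^p$ norm of $|\xi|_2^2$ is
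$O(n\delta^2+m\rho^2)=O(n\delta^2)$. Bonami's inequality, applied given $\xi$,
yields
\[
\|W_b\|_p\lesssim\delta\sqrt{nR}+N^{-\epsilon/2}\lesssim N^{-\epsilon/2}
\]
for every fixed $p$. Since $|\langle\theta,\psi\rangle|\le1/2$, the truncation in
item 3 also takes effect with negligible probability.

\emph{Step 4: comparison of moments.} Consider a product of at most $Q$ distinct
entries from the blocks of one long interval. Averaging over the signs of item 4
gives one factor for each block. The factor is $1$ if the product has an even
number of entries in every group of the block. It is $\sigma_b$ if that number is
odd in every group, and it is $0$ otherwise. A block of the second kind uses at
least $s$ entries. Because $Q<(q+2)s$, the set $\mathcal B$ of such blocks has at
most $q+1$ elements. The expectation of the product is thus either zero or
\begin{equation}\label{eq:gauge}
\E\Big[h(x)\prod_{b\in\mathcal B}v_b\Big],\qquad|\mathcal B|\le q+1,
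\end{equation}
where $h$ is the corresponding monomial in $x=(x_b)$.

Fix $x$ for which the matrix in item 2 is positive semidefinite. By Step 1, the
joint moments of $W=\Psi\xi+Z$ up to order $q+1$ are unchanged if $\xi$ is
replaced by an $\mathcal N(0,\delta^2\mathrm{Id})$ vector. After that
replacement, $W$ has independent centered entries. Hence
\[
\E\Big[\prod_{b\in\mathcal B}\big(\langle\theta,\psi(x_b)\rangle+W_b\big)
\,\Big|\,x\Big]=\prod_{b\in\mathcal B}\langle\theta,\psi(x_b)\rangle .
\]
By Step 3 and the Cauchy--Schwarz inequality, (\ref{eq:gauge}) therefore differs
negligibly from its value for $X^\theta$.

Given the positions, moments factor over the long intervals, the remaining blocks
and the remaining sites. So all moments, and hence all cumulants, of order at
most $Q$ differ negligibly between $Y^\theta$ and $X^\theta$, uniformly in the
times and in $\theta$. Both series are $8N$-dependent, so each sum in
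(\ref{eq:S}) and (\ref{eq:C}) has $O(N^{Q-1})$ nonzero terms, all at lags $O(N)$.
It follows that $Y^\theta\in\cC(Q)$, and that its spectrum differs negligibly
from $f_\theta$.

\emph{Step 5: the Bayes risk.} With probability at least $1/(3e)$, one long
interval contains $[1-\ell,N]$. Given this event, the sample is obtained from
$\theta+\xi$ by a randomization that does not depend on $\theta$. By
(\ref{eq:bessel}), it suffices, up to a constant factor and a negligible term, to
bound from below the minimax risk of estimating an admissible $\theta$ from
$\theta+\xi$.

Let the entries of $\theta$ be independent, equal to $\rho$ with probability
$z^{-q}$ and to $0$ otherwise. In each coordinate, the events
$\{\theta=\rho,\ \xi=0\}$ and $\{\theta=0,\ \xi=\rho\}$ give the same
observation, and both have probability $\gtrsim z^{-q}$. The Bayes risk is
therefore $\gtrsim nz^{-q}\rho^2=m\rho^2$. We may assume that the estimator takes
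values in $[0,\rho]^G$. Then the parameters with more than $2m$ nonzero entries
contribute at most $n\rho^2e^{-m/3}$, which is negligible. All other parameters
are admissible, by (\ref{eq:par}). Thus
$\mathcal R_N\gtrsim N^{-g(r)-2\epsilon}$. Letting $r\uparrow r_*$ and
$\epsilon\downarrow0$ proves (\ref{eq:sandwich}).

\emph{Step 6: the three consequences.} For $q<2+d/k$ the function $g$ is strictly
decreasing, with
\[
g\Big(\frac1{2k+2d}\Big)=\gamma_0,\qquad
g\Big(\frac q{2qk+2d}\Big)=\frac{qk}{qk+d}=\gamma(q,0).
\]
So $\gamma^+<\gamma_0$ in this range, which proves (ii). Moreover
$\gamma^+=\gamma(q,0)$ whenever $q/(2qk+2d)\le1/s$. This always holds for $q=2$,
while $\gamma(q,0)>2k/(2k+d)$ for $q\ge4$; together these prove (i). Finally, if
$s\le4k-1$, then the same inequality holds for $q=4$, and every $q\ge6$ exceeds
$2+d/k$. This proves (iii).

\begin{thebibliography}{99}

\bibitem{AH} R. Averkamp and C. Houdr\'e. Wavelet thresholding for
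nonnecessarily Gaussian noise: functionality. \emph{Ann. Statist.},
33:2164--2193, 2005.

\bibitem{Ber} H. C. P. Berbee. \emph{Random Walks with Stationary Increments and
Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.

\bibitem{BP} A. Berg and D. N. Politis. Higher-order estimation of $s$-th order
spectra with flat-top lag-windows. arXiv:math/0612681, 2006. Published as:
Higher-order accurate polyspectral estimation with flat-top lag-windows.
\emph{Ann. Inst. Statist. Math.}, 61:477--498, 2009.

\bibitem{BrP} R. C. Bradley and A. R. Pruss. A strictly stationary,
$N$-tuplewise independent counterexample to the central limit theorem.
\emph{Stochastic Process. Appl.}, 119:3300--3318, 2009.

\bibitem{Bri} D. R. Brillinger. \emph{Time Series: Data Analysis and Theory}.
Holt, Rinehart and Winston, New York, 1975.

\bibitem{BR67} D. R. Brillinger and M. Rosenblatt. Asymptotic theory of
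estimates of $k$-th order spectra. In \emph{Spectral Analysis of Time Series},
pages 153--188. Wiley, New York, 1967.

\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query
lower bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. In \emph{Proc. 58th IEEE FOCS}, 2017.

\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet
shrinkage. \emph{Ann. Statist.}, 26:879--921, 1998.

\bibitem{GML} D. Ghosh, T. McElroy, and S. Lahiri. Polyspectral mean estimation
of general nonlinear processes. arXiv:2410.15187, 2024.

\bibitem{LR90} K. S. Lii and M. Rosenblatt. Asymptotic normality of cumulant
spectral estimates. \emph{J. Theoret. Probab.}, 3:367--385, 1990.

\bibitem{MY} S. Ma and Y. Yang. Minimax rates for learning spectral Barron
functions by deep ReLU neural networks. arXiv:2609.39020, 2026.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and
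Method Efficiency in Optimization}. Wiley, New York, 1983.

\bibitem{Neu} M. H. Neumann. Spectral density estimation via nonlinear wavelet
methods for stationary non-Gaussian time series. \emph{J. Time Ser. Anal.},
17:601--633, 1996.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem{PP} E. Paparoditis and D. N. Politis. Nonlinear spectral density
estimation: thresholding the correlogram. \emph{J. Time Ser. Anal.},
33:386--397, 2012.

\bibitem{TZHW} R. Tang, A. R. Zhang, Y. Han, and W. B. Wu. Bandable cumulant
tensors: optimal estimation and applications in non-Gaussian data modeling.
arXiv:2608.10161, 2026.

\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, New York, 2009.

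\bibitem{ZW} D. Zhang and W. B. Wu. Asymptotic theory for estimators of
high-order statistics of stationary processes. \emph{IEEE Trans. Inform.
Theory}, 64:4907--4922, 2018.

\end{thebibliography}
\end{document}
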